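# THE COST OF JUMPS IN THE PRIOR FOR EMPIRICAL BAYES ESTIMATION OF A LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior risk of empirical Bayes (EB) estimators of a location parameter near jumps of a piecewise smooth prior density. The error density is smooth except for a one-sided power singularity of order $\nu>0$, and its Fourier transform has no zeros; the gamma and double-exponential densities are examples. We find the exact order of the minimax risk at a point where the marginal density is bounded below, over sufficiently large balls of priors with at most $N$ break points and Hölder smoothness $s$ between them. For integer $\nu$, it is $n^{-2\tau_*/(2\tau_*+1)}$ with $\tau_*=\nu+\min(s,\lfloor\nu/(2N-1)\rfloor)$. For noninteger $\nu$, intermediate exponents and a logarithmic gain can occur. Adaptation over finitely many pairs $(N,s)$ costs at most a logarithmic factor. In contrast, if $\nu\ge1$, a single estimator attains the jump-free rate, up to a logarithm, at every fixed prior with finitely many break points and smoothness not exceeding a prescribed order. This holds at the jumps as well, wherever the marginal density is positive.

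*Key words and phrases:* Empirical Bayes estimation, posterior risk, minimax rate, jump discontinuity, adaptive estimation.

## 1. Introduction

A few singularities usually do little harm when a function is estimated in an integrated norm, since they occupy little space. This is no comfort to a statistician whose observation has fallen next to one of them. The present paper determines how much that statistician loses in an empirical Bayes (EB) problem.

Let $X_l=\Theta_l+Z_l$, where all $\Theta_l$ and $Z_l$ are independent, $\Theta_l$ has an unknown density $g$, and $Z_l$ has a known density $q$. Given $X_1,\dots,X_n$ and $X_{n+1}=y$, we wish to estimate $\Theta_{n+1}$ under squared loss. The Bayes estimator is

$$\beta(y)=y-\frac{\Phi(y)}{p(y)},\qquad p=p_g=q*g,\qquad \Phi=(xq(x))*g. \tag{1.1}$$

The posterior risk of an EB estimator $\hat\beta_n$ exceeds that of $\beta$ by

$$R_n(y)=\boldsymbol E(\hat\beta_n(y)-\beta(y))^2, \tag{1.2}$$

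and we refer to (1.2) simply as the posterior risk.

Pensky (2002) constructed wavelet EB estimators for priors with finitely many jumps. As in density estimation (Hall and Patil (1995)), the jumps do not affect the bound on the integrated risk. The bound on (1.2), however, deteriorates near each jump. Examples 1 and 2 of that paper give $(n^{-1}\ln n)^{2/3}$ for exponential errors (its Section 5 quotes the exponent $3/4$) and $(n^{-1}\ln n)^{4/5}$ for double-exponential errors, however smooth $g$ is elsewhere. The later minimax theory of Benhaddou and Pensky (2013) is stated in terms of the smoothness of $p$ in a whole neighborhood of $y$, so it cannot exploit the smoothness of $g$ on the two sides of a jump. Recent sharp results such as Chen and Wu (2026) concern integrated risk under Gaussian errors.

We ask whether the deterioration is necessary. For a class of error densities containing both examples, the answer has two parts.

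First, *the minimax risk depends on the number of jumps* (Theorem 1). Let the errors be exponential and the prior Lipschitz or smoother between its jumps. Then the minimax rate is $n^{-4/5}$ if one jump is allowed, and $n^{-2/3}$ if two or more are allowed. For double-exponential errors and $s\ge2$, the rates are $n^{-8/9}$ and $n^{-4/5}$. We obtain the exact order for every $\nu>0$, $s>0$ and $N\ge1$.

Second, *at a fixed prior the jumps cost at most a logarithm*, provided $q$ is bounded (Theorem 2). One estimator attains the rate of the jump-free problem, up to this factor, uniformly on compact sets where $p>0$. In both examples the exponent at the jump itself can thus be brought arbitrarily close to one, if $g$ is smooth enough on either side.

Several earlier results are related. Neumann (1997) and Goldenshluger *et al.* (2006) estimate the position of one jump, of height bounded below, from convolved data. Yu *et al.* (2022) locate separated change points of piecewise polynomials. Our target is a function value, and our jumps may be small and may coalesce. Aràndiga *et al.* (2005) showed that a function with a corner can be interpolated with second-order accuracy in general, and with full accuracy below a critical mesh size. This is a deterministic counterpart of the case $\nu=N=1$. Heinrich and Kahn (2018) found a similar gap between uniform and fixed-parameter rates for finite mixtures, where moment matching also decides the exponent. To our knowledge, the rates of Theorem 1 are new.

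## 2. Construction of the empirical Bayes estimators

We write $\tilde f(\omega)=\int e^{-i\omega x}f(x)dx$ and $x_+^\lambda=x^\lambda I(x>0)$. Assume that for some $\nu>0$:

**A1.** $q(x)=x_+^{\nu-1}w(x)+v(x)$, where $w,v\in C^\infty$, $w$ has compact support, $w(0)\ne0$, and $\int(1+|x|)|v^{(j)}(x)|dx<\infty$ for all $j\ge0$.

**A2.** $\tilde q(\omega)\ne0$ for all real $\omega$.

By the standard expansion of Fourier integrals (Erdélyi (1956), Section 2.8),

$$\tilde q(\omega)\sim w(0)\Gamma(\nu)(i\omega)^{-\nu},\qquad \tilde q'(\omega)=O(|\omega|^{-\nu-1}),\qquad|\omega|\to\infty. \tag{2.1}$$

Hence condition C2 of Pensky (2002) holds, while her boundedness condition C1 holds exactly when $\nu\ge1$.

**The numerator.** As in Pensky (2002), we use the multiplier $i\tilde q'/\tilde q$. By (2.1) and A2, it is the Fourier transform of a real function $\kappa\in L_2$. For bounded $g$ we have $\Phi=\kappa*p$, so that

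$$\hat\Phi(y)=n^{-1}\sum_{l=1}^n\kappa(y-X_l)\quad\text{satisfies}\quad \boldsymbol E(\hat\Phi(y)-\Phi(y))^2\le n^{-1}\|p\|_\infty\|\kappa\|_2^2. \tag{2.2}$$

It remains to estimate $p(y)$.

**The classes and the rates.** For $s>0$, let $S=\lceil s\rceil$. The $C^s$ norm is the sum of the sup norms of the derivatives of orders below $S$ and the Hölder seminorm, of order $s-S+1$, of the last of them. Let $\mathcal G_y(N,s,L)$ be the set of densities $g\le L$ with $p_g(y)\ge1/L$ for which $(y-1,y+1)$ can be cut, at no more than $N$ *break points*, into intervals on which $\|g\|_{C^s}\le L$. At a break point, $g$ and any of its derivatives may jump.

For $N\ge1$, put $e(z)=z/(2z+1)$ and

$$\tau=\nu+s,\quad k=\Big\lfloor\frac{\nu}{2N-1}\Big\rfloor,\quad\sigma=\nu+k,\quad M=(2N-1)(k+1),\quad\delta=M-\nu>0.$$

Define

$$a=a(N,s)=\begin{cases}e(\tau),& s\le k,\\[2pt] e(\sigma),& s>k,\ \delta\ge1/2,\\[2pt] \min\left\{\dfrac{\sigma(\tau+\delta)}{(\sigma+\delta)(2\tau+1)},\ e(\sigma+1)\right\},& s>k,\ \delta<1/2,\end{cases}\tag{2.3}$$

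and

$$\varepsilon_n=(n\ln n)^{-a}\ \text{ if } s>k \text{ and } \delta=1/2,\qquad \varepsilon_n=n^{-a}\ \text{ otherwise.}\tag{2.4}$$

We call the case $s>k$, $\delta\le1/2$ *fractional*, and the remaining cases *regular*. In the fractional case $\nu$ is not an integer, and $e(\sigma)\le a<e(\tau)$.

**The minimax estimator.** Let $P_n$ be the empirical measure. For a function or a signed measure $f$, put

$$W_r(f)=r^{-1}\sup_{J\subset[y-r,y+r]}\Big|\int_Jf\,\Big|,$$

the supremum being over intervals. Let $h=1/(n\varepsilon_n^2)$. In the regular case, set $V_n(f)=W_h(f)$.

In the fractional case, information from larger distances is also needed. Put

$$H=n^{-1/(2\tau+1)},\qquad r_0=\varepsilon_n^{1/\sigma},\qquad D=\lfloor\nu\rfloor+S.$$

Fix an integer $M^*>\max(M,\tau/(e(\tau)-a))$. The functions $x^j$, $0\le j\le D$, and $x^{\nu-i}$, $-S<i\le M^*$, are linearly independent on $[1,2]$. For $-k\le l\le M$, let $\phi_l$ be the element of their span for which $\int_1^2\phi_l(x)x^{\nu-l}dx=1$ and which is orthogonal to all the other functions. Extend it by zero.

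Let $\mathcal R=\{H\}$ if $\delta<1/2$. If $\delta=1/2$, let $\mathcal R$ consist of the numbers $2^{-i}H$ in $[\sqrt{hH},H]$. Define

$$\Lambda_l(f)=\frac1{|\mathcal R|}\sum_{R\in\mathcal R}R^{l-\nu-1}\int\phi_l\Big(\frac{x-y}R\Big)f(dx),\qquad V_n(f)=W_h(f)+\sum_{l=-k}^Mw_l|\Lambda_l(f)|, \tag{2.5}$$

where $w_l=h^{\nu-l}$ for $l<M$, and $w_M=r_0^{-\delta}$.

In either case, fix a sequence dense in $\mathcal G_y(N,s,L)$ in the $L_1$ norm. Let $\hat g$ be its first term that minimizes $V_n(p_g-P_n)$ to within $\varepsilon_n$, and put

$$\hat\beta_n(y)=y-\hat\Phi(y)/p_{\hat g}(y). \tag{2.6}$$

**Two adaptive estimators.** These follow the familiar ideas of choosing the largest window on which a local model fits (Spokoiny (1998)) and the simplest model compatible with the data (Donoho (1988), Davies and Kovac (2001)). Given a bound $A\ge\|p\|_\infty$, let

$$\lambda_r=14\sqrt{(1+2A)\ln n/(nr)},\qquad r\in\mathcal D=\{2^{-i}:i\ge0\}\cap[n^{-1}\ln n,1].$$

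Say that $f$ *fits up to* $R$ if $W_r(f-P_n)\le2\lambda_r$ for all $r\in\mathcal D$ with $r\le R$.

For the first estimator, suppose that $\nu\ge1$, take $A=\|q\|_\infty$, and fix an integer $\varrho\ge1$. Enumerate the functions

$$f(x)=Q(x)+\sum_{j<\varrho}c_j(x-t)_+^{\nu+j},\qquad\deg Q\le\lfloor\nu\rfloor+\varrho, \tag{2.7}$$

with rational coefficients and rational $t$. Let $\check r\in\mathcal D$ be the largest radius up to which one of them fits, and let $\check f$ be the first that does. If there is none, take $\check f=0$. Put

$$\check\beta_n(y)=y-\hat\Phi(y)/\max(\check f(y),1/\ln n). \tag{2.8}$$

This estimator depends only on $q$ and $\varrho$.

For the second, fix $L$ and a finite set $\mathcal S$ of pairs $(N,s)$, and take $A=L$. Consider the pairs for which the dense sequence in $\mathcal G_y(N,s,L)$ contains a prior whose marginal density fits up to $1$. Choose one with the largest $a(N,s)$, and let $\bar g$ be its first such prior. Put

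$$\bar\beta_n(y)=y-\hat\Phi(y)/p_{\bar g}(y), \tag{2.9}$$

with denominator $L$ if no pair qualifies.

## 3. The risks of the EB estimators

Conditions A1 and A2 are assumed throughout, and all proofs are in the Appendix. Constants may depend on $q$ and the parameters of the classes, but not on $n$ or $y$.

The classes are not convex. The difference of two priors has up to $2N$ break points, which may be arbitrarily close to each other. The two lemmas below control such differences.

**LEMMA 1.** *Let $g\in\mathcal G_y(N,s,L)$, $g'\in\mathcal G_y(N',s,L)$, $f=p_g-p_{g'}$ and $0<r\le1/2$. Suppose that $g$ and $g'$ together have at most $\ell_0$ break points in $(y-r,y+r)$. If an integer $j\ge0$ satisfies $(\ell_0-1)j\le\nu$, then*

$$|f(y)|\le C\big(W_r(f)+r^{\nu+\min(j,s)}\big). \tag{3.1}$$

**LEMMA 2.** *For large $n$ and all $g,g'\in\mathcal G_y(N,s,L)$,*

$$|p_g(y)-p_{g'}(y)|\le C\big(V_n(p_g-p_{g'})+\varepsilon_n\big),\qquad \boldsymbol E\,V_n^2(P_n-p_g)\le C\varepsilon_n^2. \tag{3.2}$$

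**THEOREM 1.** *Let $s>0$, $N\ge1$ and $L\ge L_0(q,s)$. There are constants $0<c<C<\infty$ such that, for large $n$,*

$$c\,\varepsilon_n^2\le\inf_{\hat\beta_n}\ \sup_{g\in\mathcal G_y(N,s,L)}R_n(y)\le C\varepsilon_n^2,$$

*where $\varepsilon_n$ is given by (2.3) and (2.4). The estimator (2.6) attains the upper bound.*

**COROLLARY 1.** *If, in Theorem 1, $\nu$ is an integer, then the minimax risk has order $n^{-2\tau_*/(2\tau_*+1)}$, where*

$$\tau_*=\nu+\min\big(s,\lfloor\nu/(2N-1)\rfloor\big).$$

*In particular, one break point limits the rate to $n^{-4\nu/(4\nu+1)}$, however large $s$ is. If $N>(\nu+1)/2$, the rate is $n^{-2\nu/(2\nu+1)}$ for every $s$.*

**THEOREM 2.** *Let $\nu\ge1$ and $0<s\le\varrho$. Suppose that finitely many points cut the line into intervals on which $g$ has finite $C^s$ norm. Then, for every compact set $Y\subset\{p>0\}$, the estimator (2.8) satisfies*

$$\sup_{y\in Y}R_n(y)=O\big([n^{-1}\ln n]^{2\tau/(2\tau+1)}\big),\qquad\tau=\nu+s.$$

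*The set $Y$ may contain break points. The implied constant depends on $g$ and $Y$.*

**THEOREM 3.** *For every $(N,s)\in\mathcal S$, the estimator (2.9) satisfies*

$$\sup_{g\in\mathcal G_y(N,s,L)}R_n(y)=O\big([n^{-1}\ln n]^{2a(N,s)}\big).$$

*Remark.* For every $s$, the proof of Theorem 1 also gives the lower bound $cn^{-2\tau/(2\tau+1)}$ over priors with no break points. Thus Theorem 2 is within a logarithmic factor of the best uniform rate available in the absence of jumps.

## 4. Examples

*Example 1. The gamma distribution.* Let $q(x)=x_+^{\nu-1}e^{-x}/\Gamma(\nu)$. Conditions A1 and A2 hold, and $\kappa(x)=\nu e^{-x}I(x>0)$. For $s\ge3$, the minimax risks are as follows.

| Shape | $N=1$ | $N=2$ | $N\ge3$ |
|---|---|---|---|
| $\nu=1$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $\nu=2$ | $n^{-8/9}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $\nu=3$ | $n^{-12/13}$ | $n^{-8/9}$ | $n^{-6/7}$ |

The fractional case also occurs. Let $N=1$ and $s>1$. For $\nu=3/2$, the minimax risk has order $(n\ln n)^{-5/6}$. For $\nu=7/4$, it has order $n^{-b}$ with

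$$b=\min\Big\{\frac{11(s+2)}{12s+27},\ \frac{15}{17}\Big\},$$

so additional smoothness helps until $s=31/7$ and not afterwards.

*Example 2. The double-exponential distribution.* Let $q(x)=e^{-|x|}/2=e^x/2-I(x>0)\sinh x$. Conditions A1 and A2 hold with $\nu=2$, and $\kappa(x)=\operatorname{sign}(x)e^{-|x|}$.

For $s\ge2$, the minimax risk has order $n^{-8/9}$ if $N=1$, and $n^{-4/5}$ if $N\ge2$. The exponent $4/5$ of Pensky (2002) is therefore the right uniform exponent precisely when at least two break points are allowed. At a fixed prior, Theorem 2 replaces it by $(2s+4)/(2s+5)$.

## 5. Discussion

The integer $k$ has a simple meaning. The $2N$ break points of two competing priors bound $2N-1$ intervals. If these have length $r$, the priors can differ there by polynomials of degree $j$ and size $r^j$, which provides $(2N-1)(j+1)$ free coefficients. When this number exceeds $\nu$, enough moments can be cancelled for the difference of the marginal densities to be a spike of height $r^{\nu+j}$. The least such $j$ is $k$.

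The spike has a tail of order $x^{-\delta}$. If $\delta\le1/2$, the tail is not square integrable, and distant observations help to detect the spike. This explains the fractional case. For $N=1$ and $\nu<1$, the threshold $\delta=1/2$ is the one found for locating a jump by Goldenshluger *et al.* (2006).

When $N=1$ and $k\ge1$, the hard priors have *small* jumps. For exponential errors, add to a smooth prior, near zero, either $(\theta-r/2)I(\theta>0)$ or $(\theta-r/2)I(\theta>r)$. The marginal densities differ essentially by a bump of width $r$ and height of order $r^2$, which is undetectable when $r\asymp n^{-1/5}$. The two smooth branches of the prior cross between the competing break points. For a fixed prior, such crossings cannot come arbitrarily close to a break point, and this is the reason for Theorem 2.

We do not claim that the logarithms in Theorems 2 and 3 are necessary, and we have not addressed computation. Condition A1 excludes two-sided singularities of fractional order.

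## 6. Appendix

By translation we take $y=0$, except in the proof of Theorem 2. For a polynomial $\pi$, write

$$T_{t,\pi}(x)=I(x>t)\int_t^x(x-\theta)^{\nu-1}\pi(\theta)d\theta,$$

and call $t$ its *knot*. The functions $T_{t,\pi}$ with $\deg\pi<j$ are exactly the linear combinations of $(x-t)_+^{\nu+m}$, $0\le m<j$. We use repeatedly that $W_r(f)\le2\sup_{[-r,r]}|f|$, and that $W_r(f)\le(R/r)W_R(f)$ for $r\le R$.

**LEMMA 3.** *Let the density $g$ have break points $t_1,\dots,t_N$ in $(-1,1)$ and $C^s$ norm at most $L$ on the pieces. Then, on $[-1/2,1/2]$,*

$$p=u+\sum_{i=1}^NT_{t_i,\pi_i},\qquad\deg\pi_i<S,$$

*where the coefficients of the $\pi_i$ are bounded by $C$. On every interval $J\subset[-1/2,1/2]$, the function $u$ is within $C|J|^\tau$ of a polynomial of degree at most $D=\lfloor\nu\rfloor+S$.*

PROOF OF LEMMA 3. The part of $g$ outside $(-1,1)$ contributes a function with bounded derivatives of all orders on $[-1/2,1/2]$. By Taylor's formula for $w$, on $[-2,2]$ the density $q$ is a finite combination of the functions $x_+^{\nu+m-1}$, $m\ge0$, plus a function in $C^{D+1}$. Hence

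$$p(x)=\int_{-1}^x(x-\theta)^{\nu-1}g^*(\theta)d\theta+u_1(x),\qquad\|u_1\|_{C^{D+1}}\le C,$$

where $g^*$ is a fixed combination of $g$ and its iterated integrals from $-1$. It is piecewise $C^s$ with the same break points and with norm at most $C$.

Choose $\pi_i$ to match the jumps of $g^*$ and its first $S-1$ derivatives at $t_i$. Then $g_1=g^*-\sum_i\pi_iI(\theta>t_i)$ has bounded norm in $C^s(-1,1)$. Extend it to a $C^s$ function supported in $[-2,2]$. We obtain the representation with $u=x_+^{\nu-1}*g_1+u_2$, where $\|u_2\|_{C^{D+1}}\le C$.

For finite differences with step $r$,

$$\|\Delta_r^{\lfloor\nu\rfloor+1}x_+^{\nu-1}\|_1=Cr^\nu,\qquad\|\Delta_r^Sg_1\|_\infty\le Cr^s.$$

Therefore $|\Delta_r^{D+1}u|\le Cr^\tau$. Whitney's theorem (DeVore and Lorentz (1993), Chapter 6) bounds the error of approximation by polynomials of degree $D$ on $J$ by a constant times the modulus of smoothness of order $D+1$ on $J$. This completes the proof.

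**LEMMA 4.** *Let $b,\eta>0$ and $u=Q+\sum_{i=1}^\ell T_{t_i,\pi_i}$, where $\deg Q\le D$, $\deg\pi_i<j$ and all $t_i\le-b-\eta$. For every $m$,*

$$\sup_{[-b,b]}|u^{(m)}|\le C_m\sup_{[-b,b]}|u|,$$

*with $C_m$ independent of the knots and of all coefficients.*

PROOF OF LEMMA 4. If $\nu$ is an integer, $u$ is a polynomial of bounded degree on $[-b,b]$. Otherwise, put $\rho=\nu+j-1$, $\Omega(t)=\prod_i(t-t_i)^j$ and $(\rho)_m=\rho(\rho-1)\cdots(\rho-m+1)\ne0$. For $m>\ell j+D$, define

$$\mathcal Lu(x)=\sum_{l=0}^{\ell j}\frac{(-1)^l\,\Omega^{(l)}(x)}{l!\,(\rho)_{m-l}}\,u^{(m-l)}(x).$$

By Taylor's formula for $\Omega$, we have $\mathcal L[(\cdot-t)^\rho](x)=(x-t)^{\rho-m}\Omega(t)$. The right side and its first $j-1$ derivatives in $t$ vanish at each $t_i$. Since also $\mathcal LQ=0$, we obtain $\mathcal Lu=0$.

On $[-b,b]$ we have $|\Omega^{(l)}/\Omega|\le(\ell j/\eta)^l$, so $|u^{(m)}|\le C\sum_{i<m}|u^{(i)}|$. The interpolation inequality $\|u^{(i)}\|_\infty\le\epsilon\|u^{(m)}\|_\infty+C_\epsilon\|u\|_\infty$, $i<m$, gives the assertion for these $m$, and then for smaller ones.

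We next record a representation that remains stable when knots coalesce. Let $F=\sum_{i=1}^\ell T_{t_i,\pi_i}$ with $\deg\pi_i<j$, and let $\rho=\nu+j-1$. Then $F(x)=\mu[(x-\cdot)_+^\rho]$, where the functional $\mu$ is a combination of derivatives of orders below $j$ at the knots.

List each knot $j$ times as $z_0,\dots,z_{\ell j-1}$, and put $\Omega_i(t)=(t-z_0)\cdots(t-z_{i-1})$. Newton's interpolation formula and the Hermite–Genocchi formula give, for smooth $\phi$,

$$\mu[\phi]=\sum_{i<\ell j}\frac{\mu[\Omega_i]}{i!}\int\phi^{(i)}dB_i,$$

where the $B_i$ are probability measures on the convex hull of the knots. Apply this to $\phi(t)=\int\psi(x)(x-t)_+^\rho dx$ with $\psi\in C_c^\infty$. If $\nu-(\ell-1)j>-1$, we obtain, for almost all $x$,

$$F(x)=\sum_{i<\ell j}d_i\int(x-z)_+^{\rho-i}B_i(dz),\qquad d_i=(-1)^i\binom\rho i\mu[\Omega_i]. \tag{6.1}$$

The smallest exponent in (6.1) is $\nu-(\ell-1)j$.

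**LEMMA 5.** *Let $f=Q+\sum_{i=1}^\ell T_{t_i,\pi_i}$, where $\deg Q\le D$ and $\deg\pi_i<j$, with arbitrary real knots and coefficients. Suppose that either*

(a) *the number $\ell_0$ of knots in $(-r,r)$ satisfies $(\ell_0-1)j\le\nu$, or*

(b) *$\nu\ge1$, $\ell=2$, and $\pi_1$ does not change sign between $t_1$ and $t_2$.*

*Then $|f(0)|\le CW_r(f)$, where $C$ depends only on $\nu,\ell,j,D$.*

PROOF OF LEMMA 5. By scaling, take $r=1$. If the assertion fails, there are functions $f_m$ of this form with $|f_m(0)|>mW_1(f_m)$. Pass to a subsequence along which all knots converge in $[-\infty,\infty]$. Choose $0<b<1$ so that zero is the only possible limit in $J=[-b,b]$.

Terms whose knots have a limit above $b$ eventually vanish on $J$. Collect the polynomial and the terms whose knots have a limit below $-b$ into a function $u_m$, to which Lemma 4 applies. We claim that, almost everywhere on $J$,

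$$f_m(x)=u_m(x)+\sum_id_{m,i}\int(x-z)_+^{\gamma_i}B_{m,i}(dz), \tag{6.2}$$

where the exponents $\gamma_i\ge0$ are fixed and distinct, and the supports of the probability measures $B_{m,i}$ shrink to zero.

In case (a), this is (6.1) applied to the knots that tend to zero. The same applies in case (b) if at most one knot tends to zero. If both do, then $T_{t_1,\pi_1}-T_{t_2,\pi_1}$ is, up to sign, the integral of $(x-z)_+^{\nu-1}\pi_1(z)$ over $z$ between $t_1$ and $t_2$. By the sign condition, it is a multiple of $\int(x-z)_+^{\nu-1}B(dz)$ for a probability measure $B$ on that interval. The remaining term $T_{t_2,\pi_1+\pi_2}$ supplies the exponents $\nu,\dots,\nu+j-1$. This proves (6.2).

Normalize so that $\sup_J|u_m|+\sum_i|d_{m,i}|=1$. The continuous functions $f_m$ are then uniformly bounded on $J$, so $W_1(f_m)\to0$. By Lemma 4, along a further subsequence $u_m$ converges uniformly to some $u\in C^\infty(J)$, and $d_{m,i}\to d_i$. Hence

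$$f_m\to u+\sum_id_ix_+^{\gamma_i}\quad\text{in }L_1(J).$$

The limit integrates to zero over every subinterval, so it vanishes almost everywhere. Thus $u=0$ to the left of zero, and all derivatives of $u$ vanish at zero. A nontrivial combination of distinct powers cannot vanish to infinite order at zero. Therefore all $d_i=0$ and $u=0$, which contradicts the normalization.

**LEMMA 6.** *If $\|p\|_\infty\le A$, then $\boldsymbol EW_r^2(P_n-p)\le CA/(nr)$. Moreover, with probability at least $1-4n^{-3}$,*

$$W_r(P_n-p)\le\lambda_r\quad\text{for all }r\in\mathcal D. \tag{6.3}$$

PROOF OF LEMMA 6. Let $Z$ be the number of observations in $[-r,r]$. Let $U$ be the Kolmogorov distance between their empirical distribution and their conditional distribution, with $U=0$ if $Z=0$. Then

$$nrW_r(P_n-p)\le2ZU+|Z-\boldsymbol EZ|,\qquad\boldsymbol EZ\le2Anr.$$

By Massart (1990), $P(ZU^2>x\mid Z)\le2e^{-2x}$. The moment bound follows.

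For $r\in\mathcal D$, put $B=(1+2A)nr\ge\ln n$. Bernstein's inequality gives $|Z-\boldsymbol EZ|\le6\sqrt{B\ln n}$, and hence $Z\le7B$, with probability at least $1-2n^{-4}$. Also $ZU^2\le2\ln n$ with probability at least $1-2n^{-4}$. Since $6+2\sqrt{14}<14$, a union bound over $\mathcal D$ proves (6.3).

PROOF OF LEMMA 1. Represent $f$ by Lemma 3, and replace $u$ on $[-r,r]$ by a polynomial, with error $Cr^\tau$.

Each term $(x-t)_+^{\nu+m}$ with $j\le m<S$ is within $Cr^{\nu+m}$ of a polynomial of degree at most $D$ on $[-r,r]$. Indeed, if $t\ge-2r$, the term is itself of this size. If $t<-2r$, Taylor's formula leaves a remainder of at most $Cr^{D+1}|t|^{\nu+m-D-1}\le Cr^{\nu+m}$.

After these replacements, Lemma 5(a) applies and gives (3.1).

PROOF OF LEMMA 2. Let $f=p_g-p_{g'}$. In the regular case, $h^{\nu+\min(k,s)}=\varepsilon_n=(nh)^{-1/2}$. Lemma 1 with $\ell_0=2N$ and $j=k$, together with Lemma 6, gives (3.2).

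Consider the fractional case. For large $n$, the definitions give

$$r_0\le h/2,\qquad h^{\nu+\min(k+1,s)}\le\varepsilon_n,\qquad H^\tau\le\varepsilon_n,\qquad (h/H)^{M^*/2}\le n^{-\tau}. \tag{6.4}$$

For the last inequality, note that $\sqrt{h/H}=H^\tau/\varepsilon_n$. We also have

$$w_MH^{\tau+\delta}|\mathcal R|^{-1/2}\le C\varepsilon_n. \tag{6.5}$$

Indeed, if $\delta<1/2$, then $r_0^{\sigma+\delta}\ge H^{\tau+\delta}$ by (2.3). If $\delta=1/2$, then $r_0^{\sigma+\delta}=(n\ln n)^{-1/2}$, $H^{\tau+\delta}=n^{-1/2}$ and $|\mathcal R|\asymp\ln n$.

(i) *The random error.* The functions $\phi_l(x/R)$, $R\in\mathcal R$, have essentially disjoint supports. Hence

$$\boldsymbol E\Lambda_l^2(P_n-p)\le Cn^{-1}|\mathcal R|^{-2}\sum_{R\in\mathcal R}R^{2(l-\nu)-1}.$$

For $l<M$ we have $\nu-l>0$ and $R\ge h$, so $w_l^2$ times the right side is at most $C/(nh)=C\varepsilon_n^2$. For $l=M$, the right side is at most $CH^{2\tau+2\delta}/|\mathcal R|$, and (6.5) applies. With Lemma 6, this proves the second inequality in (3.2).

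(ii) *Choice of a radius.* Lemma 3 gives $f=u+F$, where $F=\sum_{i=1}^{2N}T_{t_i,\pi_i}$; missing knots are placed at zero with $\pi_i=0$. Let $r_1=\max_i|t_i|$. Since

$$(2N-2)(k+1)=\nu+\delta-k-1\le\nu, \tag{6.6}$$

Lemma 1 applies with $j=k+1$ at any radius $r\le r_1$, $r\le 1/2$.

If $r_1\ge h/2$, use it with $r=h/2$. By (6.4), the proof is then complete.

Otherwise, put $r=\max(r_0,r_1)\le h/2$. Use Lemma 1 with $j=k$ if $r=r_0$, and with $j=k+1$ if $r=r_1$. In both cases,

$$|f(0)|\le C(W_r(f)+\varepsilon_n).$$

It remains to show that $W_r(f)\le CE$, where $E=V_n(f)+\varepsilon_n$.

(iii) *The smooth part.* On $[-h,-h/2]$ we have $f=u$. Approximate $u$ on $[-h,h]$ by a polynomial, and use the equivalence of norms on polynomials of degree at most $D$. This gives

$$\sup_{[-h,h]}|u|\le C(W_h(f)+h^\tau)\le CE.$$

(iv) *The expansion to the right of the knots.* For $x>h$, the binomial series gives

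$$F(x)=\sum_{l>-S}m_l(F)\,x^{\nu-l}.$$

On $[R,2R]$, $R\in\mathcal R$, the terms with $l>M^*$ sum to at most $C(h/R)^{M^*}\le Cn^{-\tau}\le CR^\tau$, by (6.4). On the same interval, $u$ is within $CR^\tau$ of a polynomial. The definition of $\phi_l$ therefore implies

$$|\Lambda_l(f)-m_l(F)|\le C|\mathcal R|^{-1}\sum_{R\in\mathcal R}R^{l-\nu+\tau},\qquad-k\le l\le M.$$

After multiplication by $w_l$, the right side is at most $CH^\tau$ for $l<M$, and at most $C\varepsilon_n$ for $l=M$ by (6.5). Since $r_0\le r\le h$, we have $r^{\nu-l}\le w_l$ for all these $l$. Hence

$$r^{\nu-l}|m_l(F)|\le CE,\qquad-k\le l\le M. \tag{6.7}$$

(v) *The singular part.* Write $F=F_0+F_1$, where $F_0$ contains the terms $(x-t_i)_+^{\nu+m}$ with $m\le k$. All knots lie in $[-r,r]$, and all coefficients are bounded. Thus both $\sup_{[-r,r]}|F_1|$ and $r^{\nu-l}|m_l(F_1)|$, $-k\le l\le M$, are at most $Cr^{\sigma+1}\le C\varepsilon_n$. In particular, (6.7) holds for $F_0$.

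Now $F_0(x)=\mu[(x-\cdot)_+^\sigma]$, and

$$m_{i-k}(F_0)=(-1)^i\binom\sigma i\mu[t^i].$$

The binomial coefficients are nonzero, because $\sigma$ is not an integer. Consequently,

$$|\mu[t^i]|\le CEr^{i-\sigma},\qquad0\le i\le M+k=2N(k+1)-1.$$

Apply (6.1) with $\ell=2N$ and $j=k+1$; its smallest exponent is $-\delta>-1$. Expanding $\Omega_i$ gives $|d_i|\le CEr^{i-\sigma}$. The function multiplying $d_i$ has $L_1[-r,r]$ norm at most $Cr^{\sigma-i+1}$. Hence $W_r(F_0)\le CE$. Together with (iii) and the bound on $F_1$, this gives $W_r(f)\le CE$.

PROOF OF THEOREM 1. *Upper bound.* By construction,

$$V_n(p_{\hat g}-p)\le2V_n(P_n-p)+\varepsilon_n.$$

Lemma 2 gives $\boldsymbol E(p_{\hat g}(0)-p(0))^2\le C\varepsilon_n^2$. Both densities are at least $1/L$ at zero, and $|\Phi|\le L\int|x|q(x)dx$. Therefore

$$|\hat\beta_n(0)-\beta(0)|\le L|\hat\Phi(0)-\Phi(0)|+C|p_{\hat g}(0)-p(0)|. \tag{6.8}$$

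It remains to use (2.2) and $a<1/2$.

*Lower bound.* We first construct a bounded function $\Delta$, with $\int\Delta=0$ and support shrinking to zero, such that for every fixed $\eta>0$,

$$\|q*\Delta\|_2^2\le\frac Cn,\qquad|q*\Delta(0)|\ge c\,\varepsilon_n,\qquad\int_{|x|>\eta}|q*\Delta|=O(n^{-1}). \tag{6.9}$$

(i) Let $s>k$, and let $j$ be an integer with $k\le j<s$. Put $M_j=(2N-1)(j+1)$ and $\delta_j=M_j-\nu>0$. Take $2N$ equally spaced points. The functions that vanish outside their convex hull and are polynomials of degree at most $j$ between consecutive points form a space of dimension $M_j$. Hence this space contains $\zeta\ne0$ whose moments of orders below $M_j-1$ vanish. It satisfies

$$|\tilde\zeta(z)|\le C\min(|z|^{M_j-1},|z|^{-1}).$$

Let $K\in C_c^\infty$ have integral one and a large number of vanishing moments. For small $r$, define $R$ by $R^{s+M_j}=r^{j+M_j}$, so that $R\to0$ and $R/r\to\infty$ as $r\to0$. Put

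$$\zeta_r=r^j\zeta(\cdot/r),\qquad K_R=R^{-1}K(\cdot/R),\qquad\Delta=\zeta_r-\zeta_r*K_R.$$

Integrating by parts $M_j-1$ times gives

$$\|\zeta_r*K_R\|_{C^s}\le Cr^{j+M_j}R^{-M_j-s}=C. \tag{6.10}$$

Since $|\tilde q(\omega)|\le C|\omega|^{-\nu}$ and $|1-\tilde K(z)|\le C\min(1,|z|)$, Parseval's identity yields

$$\|q*\Delta\|_2^2\le Cr^{2(\nu+j)+1}\int|z|^{-2\nu}|\tilde\zeta(z)|^2\min(1,R|z|/r)^2dz\le C\begin{cases}r^{2(\nu+j)+1},&\delta_j>1/2,\\ r^{2(\nu+j)+1}\ln(R/r),&\delta_j=1/2,\\ R^{2\tau+1},&\delta_j<1/2.\end{cases} \tag{6.11}$$

The function $|z|^{-\nu}|\tilde\zeta(z)|$ is integrable. By (2.1) and dominated convergence,

$$r^{-\nu-j}(q*\Delta)(rx)\to\frac{w(0)\Gamma(\nu)}{2\pi}\int(iz)^{-\nu}\tilde\zeta(z)e^{izx}dz.$$

The limit is not identically zero. After translating $\zeta$, we may assume that it is nonzero at $x=0$. Then $|q*\Delta(0)|\ge cr^{\nu+j}$.

Take $j=k$, unless $\delta<1/2$ and $a=e(\sigma+1)$. In that event $s>k+1$, because $a<e(\tau)$, and we take $j=k+1$, for which $\delta_j>1$. Choose $r$ so that $r^{\nu+j}=\varepsilon_n$. By (2.3) and (2.4), the right side of (6.11) is $O(1/n)$ in every case.

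Finally, $\Delta$ is supported in $[-CR,CR]$, where $R$ is at most a negative power of $n$. It has as many vanishing moments as we impose on $K$. All derivatives of $q$ are integrable away from zero, so Taylor's formula gives the last relation in (6.9).

(ii) If $s\le k$, take $\Delta=H^s\zeta(\cdot/H)$, where $H=n^{-1/(2\tau+1)}$ and $\zeta\in C_c^\infty$ is nonzero with sufficiently many vanishing moments. Then $\|\Delta\|_{C^s}\le C$. The same calculations give (6.9), with $\varepsilon_n=H^\tau$. This construction is valid for every $s$, which justifies the Remark in Section 3.

(iii) We now construct the priors. Fix a density $g_*\in C_c^\infty$ that is positive on $[-1,1]$ and has $\Phi_*(0)\ne0$. Such a density exists because $xq(x)$ is not zero almost everywhere. Then $p_*(0)>0$. Put $L_0=2\max(\|g_*\|_{C^s},1/p_*(0))$.

In case (i), write $\zeta_r=\sum_{i=1}^{2N}Q_iI(\theta>t_i)$. The polynomials $Q_i$ have degree at most $j$ and coefficients bounded uniformly in $r$. Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and put

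$$\xi=\chi\sum_{i\le N}Q_iI(\theta>t_i).$$

Then $\xi$ has only the first $N$ break points, and $\xi-\zeta_r$ has only the last $N$. In case (ii), put $\xi=0$. Define

$$g_0=g_*+c_0\Big(\xi-g_*\int\xi\Big),\qquad g_1=g_0-c_0\Delta.$$

Fix $c_0>0$ sufficiently small. By (6.10), both functions are densities in $\mathcal G_0(N,s,L)$. Moreover, $|\Phi_0(0)|\ge c$, and $p_0,p_1\ge c$ on a fixed interval $[-\eta,\eta]$. By (6.9),

$$\int(\sqrt{p_0}-\sqrt{p_1})^2\le C\|q*\Delta\|_2^2+\int_{|x|>\eta}|q*\Delta|\le C/n.$$

Also $|\Phi_0(0)-\Phi_1(0)|\le\|\kappa\|_2\|p_0-p_1\|_2=O(n^{-1/2})=o(\varepsilon_n)$. At zero, therefore,

$$|\beta_1-\beta_0|=\left|\frac{\Phi_0(p_1-p_0)}{p_0p_1}+\frac{\Phi_0-\Phi_1}{p_1}\right|\ge c\,\varepsilon_n.$$

The Hellinger affinity of the two samples is bounded away from zero. Le Cam's two-point inequality (Tsybakov (2009), Chapter 2) gives the lower bound.

PROOF OF COROLLARY 1. For integer $\nu$ we have $\delta\ge1$, so only the regular case occurs.

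PROOF OF THEOREM 2. Fix $y_0\in Y$ and apply Lemma 3 around $y_0$. On a sufficiently small closed interval $J_0$ centered at $y_0$, the terms with knots other than $y_0$ are smooth and can be absorbed into $u$. Thus $p=u+T_{y_0,\pi}$ on $J_0$, possibly with $\pi=0$. Shrink $J_0$ so that $\pi$ does not change sign on either of its halves. By compactness, it suffices to bound the risk for $y\in Y$ in the middle half of $J_0$.

For small $r$, the function $u$ is within $C_1r^\tau$ of a polynomial on $[y-r,y+r]\subset J_0$. Let $r_*\in\mathcal D$ be the largest radius with $C_1r_*^\tau\le\lambda_{r_*}/4$. Then

$$r_*\asymp(n^{-1}\ln n)^{1/(2\tau+1)},\qquad\lambda_{r_*}\asymp(n^{-1}\ln n)^{\tau/(2\tau+1)}.$$

Let $f_*$ be the sum of $T_{y_0,\pi}$ and the approximating polynomial at radius $r_*$. It has the form (2.7), with real parameters.

On the event (6.3), $W_r(f_*-P_n)\le1.5\lambda_r$ for all $r\in\mathcal D$ with $r\le r_*$. A nearby function with rational parameters therefore fits up to $r_*$. Hence $\check r\ge r_*$, and

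$$W_{r_*}(\check f-f_*)\le3.5\lambda_{r_*}.$$

If the knot of $\check f$ lies in $J_0$, Lemma 5(b) applies to $\check f-f_*$. Otherwise, at most one knot lies in the window, and Lemma 5(a) applies. In both cases,

$$|\check f(y)-p(y)|\le C\lambda_{r_*}.$$

Since $\inf_Yp>0$, for large $n$ the truncation in (2.8) is inactive on this event. By (2.2), the event contributes $O(\lambda_{r_*}^2+n^{-1})$ to the risk.

On its complement, $|\check\beta_n(y)-\beta(y)|\le|\hat\Phi(y)|\ln n+C$. By (2.2) and Lemma 6, the complement contributes $O(n^{-1}\ln^2n)$. This proves the theorem.

PROOF OF THEOREM 3. Let $g\in\mathcal G_0(N,s,L)$, $a=a(N,s)$ and $m=\lfloor n/\ln n\rfloor$. On the event (6.3), the pair $(N,s)$ qualifies. The selected pair $(N',s')$ therefore has $a(N',s')\ge a$, and $f=p-p_{\bar g}$ satisfies

$$W_r(f)\le C(mr)^{-1/2},\qquad 2/m\le r\le1. \tag{6.12}$$

Put $s_0=\min(s,s')$. After enlarging $L$ by a constant factor, both priors belong to classes with smoothness $s_0$. We show that $|f(0)|\le Cm^{-a}$.

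Suppose first that $N=N'$. Then $a(N,s_0)\ge a$, since $(N,s_0)$ is one of the two pairs. If $s_0\le k$ or $\delta\ge1/2$, use Lemma 1 with $j=k$, and choose $r$ to balance its two terms by means of (6.12).

Otherwise, use the first inequality of Lemma 2 for the pair $(N,s_0)$, with $m$ in place of $n$. The functions $\phi_l$ have bounded variation, so

$$|\Lambda_l(f)|\le CH^{l-\nu}W_{2H}(f)\le CH^{l+s_0}.$$

By (6.4), (6.5) and (6.12), $V_m(f)\le C\varepsilon_m\le Cm^{-a}$.

Suppose next that $N\ne N'$, and let $k$ and $\delta$ correspond to $N_0=\max(N,N')$. The two priors have at most $2N_0-1$ break points in total. Take $j=k$ if $\delta\ge1/2$, and $j=k+1$ otherwise. Lemma 1 applies, by (6.6) in the second case, and with (6.12) it gives

$$|f(0)|\le Cm^{-e(\nu+\min(j,s_0))}.$$

By (2.3), the pair containing $N_0$ has exponent at most $e(\nu+j)$, and the pair containing $s_0$ has exponent at most $e(\nu+s_0)$. Both exponents are at least $a$, so again $|f(0)|\le Cm^{-a}$.

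The denominator in (2.9) always lies in $[1/L,L]$. The theorem now follows from (6.8), (2.2) and Lemma 6.
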